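\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DU}{\Delta\mathcal{U}}

\begin{document}

\title[First order dependence on uncertainty sets]{A direct proof of first order dependence on uncertainty sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof, from the definitions alone, of Pang's theorem that
the tangential problem describes a robust optimization problem to first
order as its uncertainty set shrinks.
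\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A robust optimization problem asks for the best decision among those that
are feasible for every value of the data in a given uncertainty set. The
text \cite{BGN09} is the standard reference.

Take the nominal problem
\[
\min_x\{f(x)\mid \bar Ax-\bar b\in Q\},
\]
with solution $\bar x$, and let the data range over
$(\bar A,\bar b)+\epsilon\DU$. How far do the solution and the optimal
value move when $\epsilon$ is small? Pang \cite[Theorem 5.3]{Pan10} showed
that both are described to first order by a \emph{tangential problem}, in
which $Q$ is replaced by its tangent cone and $f$ by its subderivative.
The set $Q$ may be nonconvex and $f$ may be nonsmooth. We reprove this
result as Theorem \ref{thm:main}.

The proof in \cite{Pan10} first treats linear objectives. It shows that
the rescaled feasible sets converge, using a polyhedral covering and a
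theorem on local recession vectors. It then obtains level boundedness from
a chain rule for tangent cones and a normal cone characterization of
bounded solution sets \cite[Propositions 6.2 and 6.6, Lemma 6.5]{Pan10},
and applies the theorem on minimization under epi-convergence
\cite[Theorem 7.33]{RW98}. Finally it reduces general objectives to linear
ones through their epigraphs.

Our proof uses none of these tools. Robustly feasible points come from
minimizing one quadratic function. For the rest, we divide the
displacement $x-\bar x$ by $\epsilon+|x-\bar x|$ instead of by $\epsilon$.
The quotients are then bounded from the start, and a single limit gives
the rate of convergence, the limiting directions and the optimal value,
directly for nonsmooth $f$. The argument also covers nonconvex uncertainty
sets and approximate minimizers.

We know of no proof other than Pang's in this generality. Linearized
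problems are classical in the sensitivity analysis of programs with smooth
data and a convex set $Q$; see \cite{GJ88} and \cite[Chapter 4]{BS00}.
For constraints given by convex cones, the cost of robustness is studied
in \cite{Wer10}, and tangents to robust feasible sets in \cite{Ude18}.
The devices we use have precedents, which are credited where they appear.
Our contribution is the short route through them.

Section \ref{sec:prelim} collects the definitions from variational
analysis, and Section \ref{sec:problems} sets up the two problems. The
theorem is proved in Section \ref{sec:main}. In Section \ref{sec:examples}
we show that two conventions used in \cite{Pan10}, though not listed among
the hypotheses there, are necessary.

\section{\label{sec:prelim}Background in variational analysis}

Our terminology is that of \cite{RW98,Pan10}. The norm $|\cdot|$ is
Euclidean, and $t_j\searrow0$ means that $t_j>0$ and $t_j\to0$.

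\begin{defn}
(Tangents, normals and Clarke regularity) Let $D\subset\R^k$ be closed and
$z\in D$. The \emph{tangent cone} $T_D(z)$ consists of the limits of
sequences $w_j$ such that $z+t_jw_j\in D$ for some $t_j\searrow0$. A vector
$\nu$ is a \emph{regular normal}, written $\nu\in\hat N_D(z)$, if
\[
\nu^T(q-z)\le o(|q-z|)\quad\text{for }q\in D.
\]
The set $D$ is \emph{Clarke regular} at $z$ if $\nu\in\hat N_D(z)$
whenever $p_j\in D$, $p_j\to z$, $\nu_j\in\hat N_D(p_j)$ and $\nu_j\to\nu$.
\end{defn}

It is immediate that $T_D(z)$ is a closed cone containing $0$, and that
\begin{equation}\label{eq:polar}
\nu^Tw\le0\quad\text{for all }\nu\in\hat N_D(z)\text{ and }w\in T_D(z).
\end{equation}

\begin{defn}
(Regular functions) Let $f:\R^n\to\R$ be Lipschitz near $\bar x$. Its
\emph{subderivative} is
\[
df(\bar x)(w):=\liminf_{t\searrow0}\frac{f(\bar x+tw)-f(\bar x)}{t}.
\]
We call $f$ \emph{subdifferentially regular} at $\bar x$ if
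\begin{equation}\label{eq:regular}
df(\bar x)(w)=\limsup_{t\searrow0,\ x\to\bar x}\frac{f(x+tw)-f(x)}{t}
\quad\text{for all }w.
\end{equation}
This is one of the equivalent forms of the definition given in
\cite[Definition 3.4]{Pan10}.
\end{defn}

For such an $f$, write $h:=df(\bar x)$. By \eqref{eq:regular} the lower
limit defining $h$ is a limit, so the Lipschitz property gives
\begin{equation}\label{eq:derivative}
\frac{f(\bar x+t_jw_j)-f(\bar x)}{t_j}\to h(w)
\quad\text{whenever }t_j\searrow0\text{ and }w_j\to w.
\end{equation}
Moreover $h$ is sublinear. Positive homogeneity is clear. For
subadditivity, split $f(\bar x+tw+tw')-f(\bar x)$ into two increments at
the point $\bar x+tw$, and apply \eqref{eq:regular} to each.

\section{\label{sec:problems}The robust and tangential problems}

For $1\le i\le m$, let $\bar A_i\in\R^{k_i\times n}$ and
$\bar b_i\in\R^{k_i}$, and let $Q_i\subset\R^{k_i}$ be closed. Let $\bar x$
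minimize $f:\R^n\to\R$ over the nominal feasible set
\[
\Phi:=\{x\mid\bar A_ix-\bar b_i\in Q_i\text{ for all }i\},
\]
and put $\bar v:=f(\bar x)$. As in \cite[Sections 1 and 2]{Pan10}, the
nominal data belong to the uncertainty set. In other words, the sets of
perturbations $\DU_i\subset\R^{k_i\times n}\times\R^{k_i}$ contain $0$.

\begin{defn}
(Robust problem) For $\epsilon>0$, let $\Phi_\epsilon$ be the set of $x$
such that
\[
(\bar A_i+\epsilon\Delta A)x-(\bar b_i+\epsilon\Delta b)\in Q_i
\quad\text{for all }i\text{ and all }(\Delta A,\Delta b)\in\DU_i.
\]
The \emph{robust problem} is to minimize $f$ over $\Phi_\epsilon$. Its
value is $\bar v_\epsilon:=\inf_{\Phi_\epsilon}f$.
\end{defn}

Since $0\in\DU_i$, we have $\Phi_\epsilon\subset\Phi$ and
$\bar v_\epsilon\ge\bar v$. We abbreviate
\[
\bar z_i:=\bar A_i\bar x-\bar b_i,\qquad K_i:=T_{Q_i}(\bar z_i),\qquad
L(\Delta A,\Delta b):=(\Delta A)\bar x-\Delta b.
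\]

\begin{defn}
(Tangential problem \cite{Pan10}) The \emph{tangential problem} is to
minimize $h=df(\bar x)$ over
\[
\Gamma:=\{\gamma\mid\bar A_i\gamma+L(\DU_i)\subset K_i\text{ for all }i\}.
\]
Its value is $\tilde v:=\inf_\Gamma h$, and $\bar\Gamma$ is its set of
optimal solutions.
\end{defn}

The two problems are linked by an identity. For $t>0$, $x=\bar x+tg$ and
$u=(\Delta A,\Delta b)$,
\begin{equation}\label{eq:identity}
(\bar A_i+\epsilon\Delta A)x-(\bar b_i+\epsilon\Delta b)
=\bar z_i+t\Big[\bar A_ig+\frac{\epsilon}{t}L(u)+\epsilon(\Delta A)g\Big].
\end{equation}

\section{\label{sec:main}Main result: Approximation by a single rescaling}

We begin with a lemma that produces feasible points. Its conclusions are
special cases of Clarke's and Rockafellar's results on tangent cones
\cite{Cla83,R79}, but we prove them directly. The idea of differentiating
a squared distance along a path to find a normal comes from the theory of
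flow-invariant sets \cite{Bon69,Red72}.

\begin{lem}\label{lem:enter}
(Entering a regular set) Let $D\subset\R^k$ be closed and Clarke regular
at $z$. Let $K=T_D(z)$ and $e\in\intr K$.
\begin{enumerate}
\item[(a)] If $w\in K+K$, $w_j\to w+e$ and $t_j\searrow0$, then
$z+t_jw_j\in D$ for all large $j$.
\item[(b)] $K+K=K$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $z=0$. Given $y\notin D$, let $r=\dist(y,D)>0$ and minimize
\[
|sy-p|^2-sr^2\quad\text{over }(s,p)\in[0,1]\times D.
\]
This function is coercive, vanishes at $(0,0)$, and is nonnegative when
$s=1$. So it has a minimizer $(s,p)$ with $s<1$. Put $\nu=sy-p$.
Minimality in $s$ and in $p$ gives, respectively,
\[
2\nu^Ty\ge r^2>0
\qquad\text{and}\qquad
2\nu^T(q-p)\le|q-p|^2\ \text{ for all }q\in D.
\]
Thus $\nu\in\hat N_D(p)$ and $\nu^Ty>0$. Also $|p|\le2|y|$, because $p$ is
at least as close to $sy$ as $0$ is.

If (a) fails, apply this to $y=t_jw_j\notin D$ along a subsequence. We get
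points $p_j\to0$ and unit vectors $\nu_j\in\hat N_D(p_j)$ with
$\nu_j^Tw_j>0$. A cluster point $\nu$ of $\{\nu_j\}$ is a unit vector with
$\nu^T(w+e)\ge0$, and $\nu\in\hat N_D(0)$ by Clarke regularity. But
$e+\eta\nu\in K$ for some $\eta>0$, so \eqref{eq:polar} gives
$\nu^Tw\le0$ and $\nu^Te\le-\eta$. This contradiction proves (a).

For (b), let $w\in K+K$ and $\delta>0$. Part (a), with $\delta e$ in place
of $e$, shows that $w+\delta e\in K$. Since $K$ is closed, $w\in K$. The
reverse inclusion holds because $0\in K$.
\end{proof}

We can now prove \cite[Theorem 5.3]{Pan10}. The hypotheses below are those
of that theorem, except that the sets $\DU_i$ need not be convex.

\begin{thm}\label{thm:main}
(First order approximation) In the setting of Section \ref{sec:problems},
assume the following.
\begin{enumerate}
\item Each $Q_i$ is Clarke regular at $\bar z_i$.
\item Each $\DU_i$ is compact.
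\item $\bar\Gamma$ is bounded.
\item Some $\gamma'$ satisfies $\bar A_i\gamma'\in\intr K_i$ for all $i$.
\item Every sequence in $\Phi$ along which $f$ tends to $\bar v$ converges
to $\bar x$.
\item $f$ is Lipschitz near $\bar x$ and subdifferentially regular at
$\bar x$.
\end{enumerate}
Let $\epsilon_j\searrow0$, and let $x_j\in\Phi_{\epsilon_j}$ be optimal
for the robust problem, or merely satisfy
$f(x_j)\le\bar v_{\epsilon_j}+o(\epsilon_j)$. Then every cluster point of
$\gamma_j:=(x_j-\bar x)/\epsilon_j$ lies in $\bar\Gamma$.

When the tangential problem attains its value $\tilde v$, we also have
$\dist(\gamma_j,\bar\Gamma)\to0$ and
\begin{equation}\label{eq:value}
\bar v_\epsilon=\bar v+\epsilon\tilde v+o(\epsilon)
\quad\text{as }\epsilon\searrow0.
\end{equation}
In particular, if $\bar\Gamma=\{\bar\gamma\}$, then
$x_j=\bar x+\epsilon_j\bar\gamma+o(\epsilon_j)$.
\end{thm}

Attainment is implicit in \cite{Pan10}, where the proof picks an element
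of $\bar\Gamma$ (in Step 4 and in Proposition 6.6(b)). Example
\ref{exa:empty} shows that \eqref{eq:value} is false without it.

\begin{proof}
\textbf{Step 1: An upper bound on $\bar v_\epsilon$.}

By (2) and (4), $\Gamma$ contains all large multiples of $\gamma'$, so
$\tilde v<\infty$. Fix $\gamma\in\Gamma$ and $\delta>0$, and put
$g=\gamma+\delta\gamma'$, as in Step 2 of Pang's proof. We claim that
$\bar x+\epsilon g\in\Phi_\epsilon$ for all small $\epsilon>0$.

Suppose not. By (2), and by \eqref{eq:identity} with $t=\epsilon$, there
are an index $i$, numbers $t_j\searrow0$ and points
$u_j=(\Delta A_j,\Delta b_j)\to u$ in $\DU_i$ such that
$\bar z_i+t_jw_j\notin Q_i$, where
\[
w_j:=\bar A_ig+L(u_j)+t_j(\Delta A_j)g
\;\longrightarrow\;[\bar A_i\gamma+L(u)]+\delta\bar A_i\gamma'.
\]
The bracket lies in $K_i$ and the last term lies in $\intr K_i$. This
contradicts Lemma \ref{lem:enter}(a), and the claim follows.

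The claim and \eqref{eq:derivative} give
\[
0\le\limsup_{\epsilon\searrow0}\frac{\bar v_\epsilon-\bar v}{\epsilon}
\le h(g)\le h(\gamma)+\delta h(\gamma').
\]
Let $\delta\searrow0$ and take the infimum over $\gamma\in\Gamma$. We find
that $\tilde v$ is finite and that
$\bar v_\epsilon\le\bar v+\epsilon\tilde v+o(\epsilon)$.

\medskip
\textbf{Step 2: Passing to the limit.}

By Step 1,
\begin{equation}\label{eq:squeeze}
0\le f(x_j)-\bar v\le\epsilon_j\tilde v+o(\epsilon_j),
\end{equation}
so $x_j\to\bar x$ by (5). Put
\[
t_j:=\epsilon_j+|x_j-\bar x|,\qquad
d_j:=\frac{x_j-\bar x}{t_j},\qquad
\tau_j:=\frac{\epsilon_j}{t_j}.
\]
Then $t_j\searrow0$ and $|d_j|+\tau_j=1$. Hence any subsequence has a
further subsequence along which $(d_j,\tau_j)$ converges, say to
$(d,\tau)$. Apply \eqref{eq:identity} to
$x_j=\bar x+t_jd_j\in\Phi_{\epsilon_j}$ for each fixed $u$, and divide
\eqref{eq:squeeze} by $t_j$. The definition of $K_i$ and
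\eqref{eq:derivative} give
\[
\bar A_id+\tau L(\DU_i)\subset K_i\ \text{ for all }i,
\qquad h(d)\le\tau\tilde v.
\]
There are two cases.
\begin{itemize}
\item If $\tau>0$, these relations say that $d/\tau\in\bar\Gamma$, and
$\gamma_j=d_j/\tau_j\to d/\tau$.
\item If $\tau=0$, then $|d|=1$ and $|\gamma_j|\to\infty$. Since
$K_i+K_i=K_i$ by Lemma \ref{lem:enter}(b), and $h$ is subadditive, the
relations give $\bar\Gamma+d\subset\bar\Gamma$. By (3), this forces
$\bar\Gamma=\emptyset$.
\end{itemize}
Only the first case can arise from a convergent subsequence of
$\{\gamma_j\}$, so all cluster points lie in $\bar\Gamma$.

If $\bar\Gamma\ne\emptyset$, the second case never arises. Every
subsequence of $\{\gamma_j\}$ then has a further subsequence converging to
a point of $\bar\Gamma$. Thus $\dist(\gamma_j,\bar\Gamma)\to0$, and
$(f(x_j)-\bar v)/\epsilon_j\to\tilde v$ by \eqref{eq:derivative}. As
$\bar v_\epsilon$ is finite for small $\epsilon$, for any sequence
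$\epsilon_j\searrow0$ and all large $j$ we can choose $x_j$ with
$0\le f(x_j)-\bar v_{\epsilon_j}\le\epsilon_j^2$. This proves
\eqref{eq:value}.
\end{proof}

\begin{rem}
(Origin of Step 2) Extracting a recession direction from an unbounded
sequence is a standard argument, used also in \cite{Pan10}. Scaling the
variable together with the parameter is familiar from sensitivity analysis
\cite{BS00}. Combining the two keeps the finite and the infinite limits in
one pair $(d,\tau)$, so no separate proof of level boundedness is needed.
\end{rem}

\begin{rem}
(Existence of robust solutions) The proof does not need exact robust
solutions, but they exist for small $\epsilon$. Fix a closed ball about
$\bar x$ on which $f$ is Lipschitz. By (5), the ball contains
$\{x\in\Phi\mid f(x)\le\bar v+\eta\}$ for some $\eta>0$. By Step 1,
$\bar v_\epsilon<\bar v+\eta$ for small $\epsilon$. A minimizing sequence
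in the closed set $\Phi_\epsilon$ then eventually stays in the ball, and
its cluster points are optimal.
\end{rem}

\section{\label{sec:examples}Necessity of the two conventions}

We first show that the tangential problem must have a solution for
\eqref{eq:value} to hold. The constraints are a pair of tangent parabolas,
a configuration well known in parametric programming \cite{GT77,BS00}.

\begin{example}\label{exa:empty}
(Unattained tangential value) Let $n=m=2$, $\bar A_i=I$ and $\bar b_i=0$,
and let
\begin{align*}
Q_1&=\{y\mid y_2\ge y_1^2\}, & \DU_1&=\{0\},\\
Q_2&=\{y\mid y_2\ge-y_1^2\}, & \DU_2&=\{(0,(0,s))\mid0\le s\le1\}.
\end{align*}
Take $f(x)=x_2+|x|-x_1$. On $\Phi=Q_1$ we have $f(x)\ge x_2\ge x_1^2$, so
$\bar x=0$, $\bar v=0$ and (5) holds. Both sets have smooth boundaries, and
$K_1=K_2=\R\times\R_+$. The function $f$ is sublinear, so it is regular at
$0$ with $h=f$. Thus (1), (2), (4) and (6) hold.

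Here $\Gamma=\R\times[1,\infty)$. On this set $h>1$, while $h(r,1)\to1$ as
$r\to\infty$. So $\tilde v=1$, and $\bar\Gamma$ is empty, hence bounded.
On the other hand,
\[
\Phi_\epsilon=\{x\mid x_2\ge\max(x_1^2,\ \epsilon-x_1^2)\}.
\]
We have $f\ge\epsilon/2$ on this set, and its point
$(\sqrt{\epsilon/2},\epsilon/2)$ has value $\epsilon/2+O(\epsilon^{3/2})$.
Therefore $\bar v_\epsilon=\epsilon/2+o(\epsilon)$, and \eqref{eq:value}
fails.
\end{example}

The second example concerns the convention $0\in\DU_i$, which gave us
$\Phi_\epsilon\subset\Phi$.

\begin{example}
(Nominal data outside the uncertainty set) Let $n=m=1$, $f(x)=x$,
$\bar A_1=(1,0)^T$ and $\bar b_1=0$, and let
\[
Q_1=\{y\in\R^2\mid y_1\ge0\text{ or }y_2\le-1\},\qquad
\DU_1=\{((0,1)^T,0)\}.
\]
Then $\Phi=\Gamma=[0,\infty)$, $\bar x=0$ and $\bar\Gamma=\{0\}$, and
conditions (1) to (6) hold. However, every $x\le-1/\epsilon$ is robustly
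feasible, so $\bar v_\epsilon=-\infty$ for all $\epsilon>0$.
\end{example}

\end{document}
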